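\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bn}{\mathbf n}
\newcommand{\bo}{\mathbf o}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\G}{\mathsf G}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{Monotone operator learning can outperform every tractable convex regularizer}
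\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strongly convex regularization and monotone operator learning (MOL) give reconstruction algorithms with the same guarantees: a unique solution, convergence, and robustness to perturbations. MOL also admits priors that are not gradients, but it has been unclear how much this freedom can improve a reconstruction. We show that, at polynomial computational cost, the improvement can be nearly as large as possible. Assuming that one-way functions exist, we construct for each $\varepsilon>0$ a distribution of $N$-pixel images and a contractive ReLU network of polynomial size. The MOL fixed point of this network reduces white noise of unit variance to a total squared error of at most $N^\varepsilon$. On the same images, every convex regularizer whose reconstruction is computable in polynomial time has squared error at least $(1-o(1))N$, which is the error of returning the noisy data. The lower bound does not depend on the architecture or the training of the regularizer. Both bounds extend to general linear forward models, and the convex regularizer may be tailored to the forward model.
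\end{abstract}

\section{Introduction}
\noindent Images that are measured incompletely and in noise can be recovered only with the help of a prior. Convex regularizers are the classical choice, because they lead to convergent algorithms and stable solutions. They can now be learned from data, using input-convex networks \cite{amos} or sums of convex ridge functions \cite{goujon}. Their optimal design is studied in \cite{traonmilin,leong}.

Pramanik, Zimmerman, and Jacob \cite{mol} obtain the same guarantees from a weaker requirement. Their monotone operator learning (MOL) scheme replaces the gradient of the regularizer by a monotone operator $\mathcal I-\cH$, where $\cH$ is a contractive network. Related schemes learn the resolvent of a monotone operator \cite{pesquet,bredies}. As noted in \cite{mol}, a monotone operator need not be the gradient of a convex function. Indeed, practical denoisers often have non-symmetric Jacobians \cite{reehorst}, and denoiser-based reconstruction strictly extends the variational approach \cite{ebner}. However, a larger class of priors need not give better images. The ideal prior operator, the score, is a gradient, so a non-gradient component might be only a training error. This paper asks whether a monotone network can do a job that no usable convex regularizer can do.

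The known limitations of convex methods do not answer this question. The barriers in \cite{celentano} compare convex penalties with estimators that are not required to be monotone. The trade-offs in \cite{cj} concern particular hierarchies of relaxations. The size lower bounds in \cite{fawzi,hertrich} apply to particular representations, namely linear programs and input-convex networks. On the monotone side, recent universality theorems for nonexpansive networks \cite{goujon26,murari} describe which maps can be approximated, but they make no comparison with convex priors. We are not aware of an earlier separation, in reconstruction error, between efficient monotone priors and efficient convex regularizers of arbitrary form.

We prove such a separation, assuming that one-way functions exist. This is the basic assumption of cryptography, and it has been used before to show that posterior sampling in inverse problems is hard \cite{gupta}. Our contributions are the following.
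\begin{itemize}
\item We construct an image distribution on $\R^N$, a subspace $Y$ of dimension $k\le N^\varepsilon$, and one contractive ReLU network of polynomial size. For every normalized forward operator $\A$ that is well conditioned on $Y$, the root mean squared error of MOL is $O(\sqrt k)$.
\item We show that every tractable convex regularizer has error at least $\|\A\|_F-5\sqrt k$ on almost all of these images. The regularizer may depend on $\A$ and on the image distribution in any way. For denoising, the squared errors are at most $N^\varepsilon$ and at least $(1-o(1))N$, respectively (Theorem \ref{main}).
\item We give a method for building monotone priors that have no potential. Several convex functions are mixed, with weights given by the equilibrium of a zero-sum game. Differences of the potential are thereby replaced by the entries of an arbitrary skew-symmetric matrix.
\end{itemize}

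The mechanism is that monotonicity constrains pairs of points, whereas convexity constrains chains \cite{rockafellar}. Our images are the positions of a long walk whose next step always looks like noise. A convex regularizer that removes noise must increase, on average, at every step. After $t$ steps it has increased by an amount of order $t$, although the walk has covered a distance of order $\sqrt t$. Its slope, and hence its bias, must then be large. A monotone prior has to pay only about $\sqrt{|t-s|}$ for each pair of times $s,t$, and these payments need not add up along the walk.

\section{Background}
We observe $\bb=\A\x+\bn$, where $\x\in\R^N$, $\A\in\R^{d\times N}$, and $\bn\sim\mathcal N(\mathbf 0,\mathbf I)$. Throughout, $\|\A\|\le1$ in operator norm and $d\le N$. The second condition is no restriction, since the methods below ignore the part of $\bb$ orthogonal to the range of $\A$. Complex images are treated as real vectors. The error of a reconstruction $\hat\x$ at the image $\x$ is
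\begin{equation}
\err(\hat\x,\x)=\big(\E_{\bn}\|\hat\x(\A\x+\bn)-\x\|^2\big)^{1/2}.
\end{equation}
We write $\|\cdot\|_{L^2}$ for the root mean squared norm of a random vector and $L[\cdot]$ for the Lipschitz constant of a map.

\subsection{Convex regularization}
A proper convex function $\phi$ and a weight $\lambda>0$ define
\begin{equation}\label{cvx}
\x_\phi(\bb)\in\arg\min_{\x}\ \tfrac12\|\A\x-\bb\|^2+\tfrac1\lambda\phi(\x),
\end{equation}
where we assume that the minimum is attained. The minimum value $\psi(\bb)$ is a convex function of $\bb$. It has the $1$-Lipschitz gradient
\begin{equation}\label{envelope}
\nabla\psi(\bb)=\bb-\A\x_\phi(\bb).
\end{equation}

\subsection{Monotone operator learning}
Let $L[\cH]\le1-m$ with $m>0$, so that $\mathcal I-\cH$ is $m$-monotone. The MOL reconstruction $\x^*(\bb)$ is the unique solution of
\begin{equation}\label{fixed}
\lambda\A^T(\A\x^*-\bb)+\x^*-\cH(\x^*)=\mathbf 0 .
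\end{equation}
The map $\bb\mapsto\x^*(\bb)$ is $(\lambda/m)$-Lipschitz. With damping $m/4$, the iteration of \cite{mol} converges to $\x^*$ with contraction factor at most $\sqrt{1-m^2/4}$.

\subsection{Tractable maps and pseudorandom generators}
All objects are sequences indexed by $N$, and all statements are for sufficiently large $N$. ``Polynomial'' refers to $N$. A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$.

A map with a polynomial Lipschitz constant is \emph{tractable} if, for every constant $C$, Boolean circuits of polynomial size evaluate it to accuracy $N^{-C}$ at all points of norm at most $N^C$. Inputs are rounded to $N$ binary places. A convex regularizer is tractable, for given $\A$ and $\lambda$, if $\bb\mapsto\A\x_\phi(\bb)$ is tractable. This covers every regularizer for which \eqref{cvx} can be solved to inverse polynomial accuracy in polynomial time. We do not require that the circuits can be found efficiently. Thus the training time and the amount of training data are unlimited.

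Two random bit strings are \emph{indistinguishable} if every circuit family of polynomial size accepts them with probabilities that differ negligibly. The expectations of a polynomially bounded tractable function then also differ negligibly.

\textbf{Assumption:} For every polynomial $P$ there is a polynomial-time map $\G:\{\pm1\}^\kappa\to\{\pm1\}^{P(\kappa)}$ whose value on a uniform input is indistinguishable from a uniform string, as $\kappa\to\infty$.

This is equivalent to the existence of one-way functions that resist circuits of polynomial size \cite{hill}. We will take $\kappa$ to be a fixed power of $N$.

\section{Monotone Priors Without a Potential}
We construct the inverse of the prior, which maps a dual vector $\bp$ to an image. The inverse of a monotone operator is monotone. If the inverse takes the value $\x$ on a large set of dual vectors, then the associated denoiser maps a large set of noisy inputs to $\x$. All proofs are in the Appendix.

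\subsection{Tournaments of convex functions}
Let $h_0,\dots,h_M$ be finite convex functions, and let $\mathbf K$ be a skew-symmetric matrix indexed by $0,\dots,M$. We call a probability vector $\pi$ an \emph{equilibrium at} $\bp$ if
\begin{equation}\label{game}
h_t(\bp)-(\mathbf K\pi)_t\le\sum_s\pi_sh_s(\bp)\quad\text{for all }t.
\end{equation}
These vectors are the optimal strategies of the symmetric zero-sum game with payoff $h_t(\bp)-h_s(\bp)-K_{ts}$. They are known as maximal lotteries in voting theory \cite{fishburn}. Let $\Gamma(\bp)$ be the set of all sums $\sum_t\pi_t\x_t$, where $\pi$ is an equilibrium at $\bp$ and $\x_t\in\partial h_t(\bp)$.

\begin{lem}\label{tournament}
The operator $\Gamma$ is monotone and has nonempty values. If
\begin{equation}\label{winner}
h_t(\bp)-h_s(\bp)\le K_{ts}\quad\text{for all }t,
\end{equation}
then $\partial h_s(\bp)\subseteq\Gamma(\bp)$.
\end{lem}

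If $K_{ts}=f_t-f_s$ for some numbers $f_t$, then $\Gamma$ is the subdifferential of $\max_t(h_t-f_t)$. We will use a matrix with $K_{ts}$ of order $\sgn(t-s)\sqrt{|t-s|}$, which is far from this form.

\subsection{An operator for partial sums}
Let $\beta_i=4^{-i}\binom{2i}{i}$ for $i\ge0$ and $\beta_i=0$ for $i<0$. These are the coefficients of $(1-z)^{-1/2}$. For $i\ge0$ they decrease and satisfy $\beta_i^2\le1/(i+1)$. Hence, for $l\le s$,
\begin{equation}\label{beta}
\sum_{i=l}^s\beta_{s-i}\beta_{i-l}=1,\qquad
\sum_{i<M}\beta_i^2\le\ell:=1+\ln M .
\end{equation}
The first identity is the square-root factorization of the summation operator that is used in private counting \cite{fhu}.

Let $B\ge2$, let $V$ be a Euclidean space, and let $D_1,\dots,D_M$ be arbitrary maps from $\{\pm1\}^B$ to the unit ball of $V$. We call the elements of $\{\pm1\}^B$ \emph{labels}. For $\beta\ge0$, define a convex function on $\R^B\times V$ by
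\begin{multline}\label{lookup}
\varphi_{i,\beta}(\bu,\bq)=\max\Big\{\beta+\max_l\sum_{l'\ne l}|u_{l'}|,\\
\max_{\be\in\{\pm1\}^B}\big(\langle\bu,\be\rangle+\beta\langle\bq,D_i(\be)\rangle\big)\Big\}.
\end{multline}
The first term will spare us a search over all labels. For $\bp=(\bu_1,\dots,\bu_M,\bq)$ and $\sigma_r=\beta_0+\dots+\beta_{r-1}$, put
\begin{equation}\label{ht}
h_t(\bp)=\sum_{i=1}^t\varphi_{i,\beta_{t-i}}(\bu_i,\bq),\quad
K_{ts}=2\sgn(t-s)\,\sigma_{|t-s|}.
\end{equation}

\begin{lem}\label{sums}
Let $\Gamma$ be the operator defined by \eqref{ht}, and let $\|\bq\|\le1$.
\begin{enumerate}
\item[(a)] All elements of $\Gamma(\bp)$ have norm at most $M\sqrt{B+1}$. For rational data, one of them can be computed in polynomial time from one value of each $D_i$.
\item[(b)] Let $0\le s\le M$ and let $\be_1,\dots,\be_s$ be labels. Put $\bu_i=2\beta_{s-i}\be_i$ for $i\le s$ and $\bu_i=\mathbf 0$ for $i>s$. Then $\sum_i\|\bu_i\|^2\le4B\ell$ and
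\[
\Big(\be_1,\dots,\be_s,\mathbf 0,\dots,\mathbf 0,\sum_{i\le s}\beta_{s-i}D_i(\be_i)\Big)\in\Gamma(\bp).
\]
\end{enumerate}
\end{lem}

The important feature is that the norm of the dual vector in (b) grows only logarithmically with $M$.

\subsection{The image model}
Fix $0<\varepsilon<1$ and $\gamma>0$, and set
\begin{gather*}
\kappa=\lfloor N^{\varepsilon/10}\rfloor,\qquad B=\kappa+1,\qquad M=\kappa^8,\\
T=\lceil11(\gamma+20)/\varepsilon\rceil,\qquad a_j=N\kappa^{6(T-j)} .
\end{gather*}
Thus $T$ is a constant, $M^T$ is polynomial, and $\kappa^T\ge N^{\gamma+20}$. We split the coordinates as
\[
\R^N=Y\oplus Z,\qquad Y=Y_1\oplus\dots\oplus Y_T,
\]
where each $Y_j$ consists of $M$ \emph{slots} of dimension $B$. The dimension of $Y$ is $k=TMB=o(N^\varepsilon)$. Let $V_j=Y_{j+1}\oplus\dots\oplus Y_T\oplus Z$ for $0\le j\le T$.

Consider the complete $M$-ary tree of depth $T$. We give each node a key of $\kappa$ bits, by combining the generator tree of \cite{ggm} with a one-way chain in the manner of \cite{lamport}. The generator $\G$ has at least $N^3$ output bits, and the key of the root is uniform. At an internal node with key $\br$, we read a string $\bc_M$ of $\kappa$ bits and signs $\chi_1,\dots,\chi_M$ from $\G(\br)$. For $i=M,\dots,1$, we then read two strings $\bc_{i-1},\br_i$ of $\kappa$ bits from $\G(\bc_i)$. Different items are read from disjoint positions. Child $i$ receives the key $\br_i$ and the label
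\[
\be_i=\chi_i\cdot(1,\bc_i).
\]
The label $\be_i$ reveals $\bc_i$, and therefore the keys $\br_1,\dots,\br_i$.

A leaf $v$ with key $\br$ also receives a \emph{texture} $\z_v\in Z$. Each coordinate of $\z_v$ is $1/N$ times the sum of its own block of $N^2$ bits of $\G(\br)$. An \emph{ideal texture} $\z'$ is defined in the same way from independent uniform bits. We set $\z_v=\mathbf 0$ at internal nodes.

If $v$ has depth $j\ge1$ and is the $i$th child of its parent, let $\y_v\in Y$ be $a_j$ times its label, placed in slot $i$ of $Y_j$. Let $\bS$ be the linear map that multiplies $Y$ by $N^{11}\kappa^T$ and fixes $Z$. We list the non-root nodes in post-order $\prec$, which visits the subtrees of a node from left to right and then the node itself. This defines the walk
\begin{equation}\label{walk}
\bw_v=\bS\sum_{v'\prec v}(\y_{v'}+\z_{v'}).
\end{equation}

For a node $v$ of depth $j$ with key $\br$, let $\bo_j(\br)\in V_j$ be $\z_v$ plus the sum of $\y_{v'}+\z_{v'}$ over the proper descendants $v'$ of $v$. It depends only on $j$ and $\br$, and it is computable in polynomial time. We call the root key $\br$ \emph{good} if $\|\bo_0(\br)\|\le a_0$ and
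\begin{equation}\label{good}
\Big\|\sum_{l\le i}\beta_{i-l}\,\bo_j(\br_l)\Big\|\le a_j\qquad(1\le i\le M)
\end{equation}
for the keys $\br_1,\dots,\br_M$ of every family of siblings, at every depth $j$.

\begin{lem}\label{pseudo}
The following statements hold uniformly in $v$.
\begin{enumerate}
\item[(a)] For a leaf $v$, the pair $(\bw_v,\z_v)$ is indistinguishable from $(\bw_v,\z')$, where $\z'$ is an independent ideal texture.
\item[(b)] For a non-root node $v$, the triple $(\bw_v,\z_v,\y_v)$ is indistinguishable from $(\bw_v,\z_v,-\y_v)$.
\item[(c)] The root key is good, except with negligible probability.
\end{enumerate}
\end{lem}

The image distribution $\cX$ is now defined as follows. Draw a uniform root key and a uniform leaf $v$. Return $\bw_v$ if the key is good, and $\mathbf 0$ otherwise. These images have polynomial norm and can be sampled in polynomial time.

\subsection{The proposed denoiser}
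We use one copy of the operator in Lemma \ref{sums} for each depth of the tree. The label of a completed subtree determines everything that was added to the image inside that subtree. The slots at greater depths can therefore be reused, and a walk of $M^T$ steps needs only $TMB$ label coordinates. Adding the $T$ operators and passing to a resolvent gives the following denoiser.

\begin{prop}\label{denoiser}
There is a tractable map $\cJ:\R^N\to\R^N$ with $L[\cJ]\le1$ such that $\|\cJ(\x+\bq)-\x\|\le N^{-11}$ for all $\x$ in the support of $\cX$ and all $\bq\in Z$ with $\|\bq\|\le1$.
\end{prop}

\subsection{Implementation by a ReLU network}
Uniform approximation does not preserve a Lipschitz bound. The next lemma provides a network that is exactly contractive on all of $\R^N$.

\begin{lem}\label{network}
Let $\cJ$ be tractable, with $L[\cJ]\le1$ and $\|\cJ(\mathbf 0)\|$ polynomial. For every constant $C$ there is a ReLU network $\cH$ of polynomial size such that $\|\cH-\cJ\|\le N^{-C}$ on $[-N^C,N^C]^N$ and $L[\cH]\le1-m$, with $1/m$ polynomial.
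\end{lem}

From now on, $\cH$ is the network obtained from Proposition \ref{denoiser} with a sufficiently large $C$. For every $\x$ in the support of $\cX$, it satisfies
\begin{equation}\label{key}
\|\cH(\x+\bq)-\x\|\le2N^{-11}\qquad(\bq\in Z,\ \|\bq\|\le1).
\end{equation}

\section{Theoretical Analysis}
\subsection{Separation of monotone and convex priors}
Let $\mu=\min\{\|\A\y\|:\y\in Y,\ \|\y\|=1\}$.

\begin{thm}\label{main}
Suppose that the Assumption holds, and fix $0<\varepsilon<1$ and $\gamma>0$. The distribution $\cX$, the subspace $Y$ of dimension $k=o(N^\varepsilon)$, and the polynomial-size ReLU network $\cH$ have the following properties.
\begin{enumerate}
\item[(i)] We have $L[\cH]\le1-m$ with $1/m$ polynomial. For every $\A$ with $\mu\ge1/N$ and every $\x$ in the support of $\cX$, the MOL reconstruction with $\lambda=N^{-7}$ satisfies
\[
\err(\x^*,\x)\le3\sqrt k/\mu .
\]
\item[(ii)] For every $\A$, every weight, and every convex regularizer $\phi$ that is tractable for them,
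\[
\err(\x_\phi,\x)\ge\|\A\|_F-5\sqrt k
\]
with probability at least $1-N^{-\gamma}$ over $\x\sim\cX$.
\end{enumerate}
\end{thm}

For $\A=\mathbf I$, the squared errors are at most $N^\varepsilon$ and at least $(1-o(1))N$. An orthogonal change of basis can be absorbed into the network, so $Y$ may be any prescribed subspace of dimension $k$. For example, let $Y$ consist of the lowest spatial frequencies. Every single-coil Cartesian MRI mask that samples them has $\mu=1$ and $\|\A\|_F^2=d$. At four-fold acceleration, one network then achieves squared error $N^\varepsilon$ for all such masks. A tractable convex regularizer trained for a single mask has squared error at least $(1-o(1))N/4$.

The exceptional set in (ii) is small enough to allow tuning. Suppose that an oracle, which knows $\x$, selects the best of $N^{\gamma-1}$ regularizers or weights with a common polynomial cost bound. By a union bound, the inequality in (ii) still holds with probability $1-1/N$. For $\gamma=4$, this covers a geometric grid of weights between $2^{-N}$ and $2^N$ with ratio $1+1/N$.

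\subsection{Error of the MOL fixed point}
Part (i) follows from a bound that also holds for adversarial noise. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\A Y$.

\begin{prop}\label{upper}
Let $\x$ be in the support of $\cX$, let $\mu\ge1/N$, and let $\lambda=N^{-7}$. For every $\bn$ with $\|\bn\|\le N-1$,
\[
\|\x^*(\A\x+\bn)-\x\|\le\frac2\mu\big(\|\boldsymbol\Pi\bn\|+N^{-2}\big).
\]
\end{prop}

Thus only $k$ components of the noise matter. Without noise, any $k$ measurements with $\mu\ge1/N$ give an error of at most $2/N$.

\subsection{Error of gradient denoisers}
Part (ii) follows from \eqref{envelope} and the next result. Its proof sums the increments of a convex function along the walk. For true martingales this is a classical argument \cite{pisier}. Our walk is not a martingale, since the root key determines it. By Lemma \ref{pseudo}, however, a tractable gradient cannot detect its drift.

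\begin{prop}\label{lower}
Let $\psi:\R^d\to\R$ be convex, with a tractable $2$-Lipschitz gradient, and let $\bg\sim\mathcal N(\mathbf 0,\mathbf I_N)$. With probability at least $1-N^{-\gamma-2}$ over $\x\sim\cX$,
\begin{equation}\label{nogain}
\big\|\A\bg-\nabla\psi(\A\x+\A\bg)\big\|_{L^2}\ge\|\A\|_F-4\sqrt k ,
\end{equation}
where the norm is taken over $\bg$.
\end{prop}

A nonexpansive denoiser that is a gradient field has the form $\mathcal I-\nabla\psi$, with $\psi$ convex and $L[\nabla\psi]\le2$. For $\A=\mathbf I$, the proposition therefore applies to every tractable nonexpansive denoiser with a symmetric Jacobian. The MOL map for $\A=\mathbf I$ is a resolvent, so it is also tractable and nonexpansive. Symmetry of the Jacobian alone accounts for the gap.

\section{Conclusion}
We showed that a monotone network of polynomial size can remove almost all of the noise from images on which no tractable convex regularizer removes an appreciable part of it. If one-way functions exist, there is thus no general way to replace a learned monotone prior by a convex one of comparable accuracy and cost.

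The result concerns the power of the two classes of priors. The images are synthetic, the polynomials have high degree, and $m$ tends to zero with $N$. The network is constructed rather than trained, and its Lipschitz bound does not come from spectral normalization. The lower bound does not cover nonconvex regularizers or an unrestricted data-dependent choice of the weight. Whether natural images show a gap of this kind remains open.

\section{Appendix}
\subsection{Proof of Lemma \ref{tournament}}
\begin{proof}
A game with a skew-symmetric payoff has value zero, so \eqref{game} has a solution. Let $\pi,\pi'$ be equilibria at $\bp,\bp'$, let $\x\in\Gamma(\bp)$ and $\x'\in\Gamma(\bp')$ be corresponding values, and write $h=(h_t)_t$. The subgradient inequality gives
\[
\langle\x-\x',\bp-\bp'\rangle\ge\langle\pi-\pi',h(\bp)-h(\bp')\rangle .
\]
Averaging \eqref{game} with the weights $\pi'$ gives $\langle\pi-\pi',h(\bp)\rangle\ge-\langle\pi',\mathbf K\pi\rangle$. In the same way, $\langle\pi'-\pi,h(\bp')\rangle\ge-\langle\pi,\mathbf K\pi'\rangle$. The two right-hand sides add to zero, so $\Gamma$ is monotone. Finally, \eqref{winner} says that the point mass at $s$ is an equilibrium.
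\end{proof}

\subsection{Proof of Lemma \ref{sums}}
\begin{proof}
(a) Every affine piece of \eqref{lookup} with $\beta\le1$ has slope at most $\sqrt{B+1}$, which gives the norm bound. Let $\sgn\bu$ be the vector of signs of $\bu$, with zeros counted as positive. The first term of \eqref{lookup} equals $\beta+\|\bu\|_1-\min_l|u_l|$. A label $\be\ne\sgn\bu$ has $\langle\bu,\be\rangle\le\|\bu\|_1-2\min_l|u_l|$. Since $\|\bq\|\le1$, its term does not exceed the first one. Therefore
\begin{multline}\label{closed}
\varphi_{i,\beta}(\bu,\bq)=\|\bu\|_1\\
+\max\big\{\beta-\min_l|u_l|,\ \beta\langle\bq,D_i(\sgn\bu)\rangle\big\}.
\end{multline}
This gives the value and an active affine piece of every $h_t$ from the vectors $D_i(\sgn\bu_i)$. An equilibrium is then found by solving the linear program \eqref{game}.

(b) The bound on $\sum_i\|\bu_i\|^2$ follows from \eqref{beta}. Put $\xi_i=\langle\bq,D_i(\sgn\bu_i)\rangle\in[-1,1]$. By \eqref{closed},
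\[
h_t(\bp)=2B\sum_{i\le t}\beta_{s-i}+\sum_{i=1}^M\nu_{t,i},
\]
where $\nu_{t,i}=\max\{\beta_{t-i}-2\beta_{s-i},\,\beta_{t-i}\xi_i\}$; note that $\nu_{t,i}=0$ for $i>t$. For $t=s$ we have $\nu_{s,i}=\beta_{s-i}\xi_i$. Thus the affine piece of the label $\be_i$ is active in each summand of $h_s$, and the vector in the statement belongs to $\partial h_s(\bp)$.

It remains to check \eqref{winner}. Both entries of the maximum defining $\nu_{t,i}$ are at most $\beta_{s-i}\xi_i+|\beta_{t-i}-\beta_{s-i}|$. With $r=|t-s|$, the monotonicity of the coefficients gives
\[
\sum_i|\beta_{t-i}-\beta_{s-i}|\le\sigma_r+\sum_{i\ge0}(\beta_i-\beta_{i+r})=2\sigma_r .
\]
For $t>s$ we obtain $h_t(\bp)-h_s(\bp)\le2\sigma_r=K_{ts}$. For $t<s$ we obtain
\[
h_t(\bp)-h_s(\bp)\le2\sigma_r-2B\sigma_r\le-2\sigma_r=K_{ts}.
\]
Lemma \ref{tournament} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{pseudo}}
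\begin{proof}
The calls to $\G$ form a tree of polynomial size, in which the input of each call except the first is a block of the output of its parent. Let $\mathcal C$ be a nonempty set of calls that contains the ancestors of its members. An output bit of a call in $\mathcal C$ is \emph{exposed} unless it is an input bit of another call in $\mathcal C$.

The exposed bits are indistinguishable from uniform bits, by the hybrid argument of \cite{ggm}. Indeed, replace the outputs of the calls in $\mathcal C$ by uniform strings one at a time, ancestors first. When a call is replaced, its input is uniform and influences the exposed bits only through its output. Each replacement therefore has a negligible effect on any circuit family of polynomial size. The bound is uniform in $\mathcal C$ and in the call, because the worst choice can be built into the circuit.

(a) Let $\mathcal C$ consist of the call that produces $\z_v$ and its ancestors. Consider a node on the path to $v$ that is the $i$th child of its parent. The string $\bc_{i-1}$ and the signs of its family are exposed. They determine the labels and keys of all its left siblings, and hence their subtrees. These subtrees, over all nodes on the path, contain exactly the nodes $v'\prec v$. Thus $\bw_v$ and $\z_v$ are computed efficiently from disjoint sets of exposed bits. Both pairs in (a) are then indistinguishable from the pair computed from uniform bits.

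(b) Let $\mathcal C$ consist of the call on the key of the parent of $v$ and its ancestors. The string $\bc_M$ and the signs of the family of $v$ are now exposed. Let $\chi$ be the sign of $v$. The vectors $\bw_v$, $\z_v$, and $\chi\y_v$ are computed efficiently from the exposed bits other than $\chi$. For uniform bits, changing $\chi$ preserves the distribution. This proves (b).

(c) Fix a depth $j'\ge1$. Let $\mathcal C$ consist of the calls on all keys of depth $j'-1$ and their ancestors. Then the labels of depth $j'$ are indistinguishable from labels whose signs are uniform, independent, and independent of the strings $\bc_i$. Taking for $\mathcal C$ the set of all calls shows that the textures are indistinguishable from independent ideal textures.

In these ideal models, each coordinate of the vector in \eqref{good} is a sum with independent random signs. By Hoeffding's inequality, its square is at most $\kappa$ times the sum of its squared coefficients, except with probability $2e^{-\kappa/2}$. This event can be tested efficiently, so its failure probability in the actual model is negligible as well. There are polynomially many coordinates and vectors to consider. Outside an event of negligible probability, the squared norm in \eqref{good} is therefore at most
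\begin{multline*}
\kappa\ell\Big(\sum_{j'>j}M^{j'-j}Ba_{j'}^2+M^{T-j}N\Big)\\
\le\kappa\ell\big(2B\kappa^{-4}+N^{-1}\big)a_j^2\le a_j^2 .
\end{multline*}
The same calculation with $j=0$ bounds $\bo_0(\br)$.
\end{proof}

\subsection{Proof of Proposition \ref{denoiser}}
\begin{proof}
\emph{Definition of the operator.} Fix $1\le j\le T$ and $1\le i\le M$. Any label can be written uniquely as $\be=\chi\cdot(1,\bc_i)$, and running the chain from $\bc_i$ gives keys $\br_i,\dots,\br_1$. Put
\[
D_{j,i}(\be)=a_j^{-1}\sum_{l\le i}\beta_{i-l}\,\bo_j(\br_l)
\]
if this vector has norm at most one, and $D_{j,i}(\be)=\mathbf 0$ otherwise. These maps are computable in polynomial time. Let $\Gamma_j$ be the operator of Lemma \ref{sums} that they define on $Y_j\oplus V_j=V_{j-1}$.

Let $\rho_j=\kappa^{T-j}$, and use subscripts for components in subspaces. Define
\[
\mathcal P=\{\bp:\ \|\bp_Z\|\le1,\ \|\bp_{Y_j}\|\le\rho_{j-1}/2\text{ for all }j\}.
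\]
Downward induction on $j$ shows that $\|\bp_{V_j}\|\le\rho_j$ for $\bp\in\mathcal P$. The operator
\[
\mathcal M_0(\bp)=\sum_{j=1}^Ta_j\,\Gamma_j\big(\bp_{V_{j-1}}/\rho_j\big),\qquad\bp\in\mathcal P,
\]
is a sum of monotone operators. Hence $\mathcal M(\bp)=\bS\mathcal M_0(\bS\bp)$ is monotone on $\mathcal P'=\bS^{-1}\mathcal P$. By Lemma \ref{sums}(a), it is polynomially bounded, and one of its values at any rational point of $\mathcal P'$ is computable in polynomial time.

We use two standard facts \cite[Chs.~21, 23]{bc}. A monotone operator with domain in a closed convex set has a maximal monotone extension with domain in that set. For a maximal monotone $\overline{\mathcal M}$, the map $(\mathcal I+\overline{\mathcal M})^{-1}$ is defined everywhere, and both it and its complement to $\mathcal I$ are nonexpansive. Choose such an extension of $\mathcal M$, with domain in $\mathcal P'$, and set
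\[
\cJ=\mathcal I-(\mathcal I+\overline{\mathcal M})^{-1}.
\]
Then $\cJ(\x+\bp)=\x$ whenever $\x\in\mathcal M(\bp)$.

\emph{Accuracy.} Let $\x=\bw_v$ for a leaf $v$ and a good key. This includes $\x=\mathbf 0$, which belongs to the first leaf. Suppose that the node of depth $j$ on the path to $v$ has $s$ left siblings, with labels $\be_i$ and keys $\br_i$. Their subtrees contribute
\[
\x_j=\Big(a_j\be_1,\dots,a_j\be_s,\mathbf 0,\dots,\mathbf 0,\ \sum_{l\le s}\bo_j(\br_l)\Big)\in V_{j-1}
\]
to the sum in \eqref{walk}, so that $\x=\bS\sum_j\x_j$. By \eqref{good} and \eqref{beta},
\[
a_j\sum_{i\le s}\beta_{s-i}D_{j,i}(\be_i)=\sum_{l\le s}\bo_j(\br_l).
\]
Define $\bp^\circ\in Y$ by letting $\bp^\circ_{Y_j}$ be $\rho_j$ times the vector $(\bu_1,\dots,\bu_M)$ of Lemma \ref{sums}(b). Its norm is at most $2\rho_j\sqrt{B\ell}\le\rho_{j-1}/2$. For $\bq\in Z$ with $\|\bq\|\le1$, we thus have $\bp^\circ+\bq\in\mathcal P$. Lemma \ref{sums}(b), applied at each depth, gives $\sum_j\x_j\in\mathcal M_0(\bp^\circ+\bq)$. It follows that
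\[
\cJ(\x+\bS^{-1}\bp^\circ+\bq)=\x .
\]
Since $\|\bp^\circ\|\le\rho_0=\kappa^T$, we have $\|\bS^{-1}\bp^\circ\|\le N^{-11}$. The claimed bound follows from $L[\cJ]\le1$.

\emph{Tractability.} Given $\y$ of polynomial norm, we must approximate $\bp^*=\y-\cJ(\y)\in\mathcal P'$. For $\bp\in\mathcal P'$ and $\x\in\mathcal M(\bp)$, monotonicity gives
\[
\langle\bp+\x-\y,\bp-\bp^*\rangle\ge\|\bp-\bp^*\|^2 .
\]
Also $\|\bp+\x-\y\|\le W$ for a polynomial $W$. Let $\bp^+$ be the projection of $\bp-\alpha(\bp+\x-\y)$ onto $\mathcal P'$, which is a product of balls. Then
\[
\|\bp^+-\bp^*\|^2\le(1-2\alpha)\|\bp-\bp^*\|^2+\alpha^2W^2 .
\]
We round $\bp^+$ to a rational point of $\mathcal P'$, finely enough to add at most $\alpha^2W^2$ to this bound. With $\alpha=\delta^2/(2W^2)$, the iteration reaches accuracy $\delta$ in a number of steps polynomial in $N$ and $1/\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{network}}
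\begin{proof}
We approximate a smoothed version of $\cJ$ together with its derivative. The use of several shifted grids is a standard device; see, e.g., \cite{yarotsky}. Let $Q=[-N^C,N^C]^N$. The parameters $m$, $\delta$, and $h$ will be inverse polynomials, with $h$ chosen last.

Let $\bar\cJ(\x)=\E\,\cJ(\x+\delta\bu)$, with $\bu$ uniform on $[-1,1]^N$. Then $L[\bar\cJ]\le1$ and $\|\bar\cJ-\cJ\|\le\delta\sqrt N$. Each partial derivative of $\bar\cJ$ is an average of difference quotients of $\cJ$ with step $2\delta$, and is therefore $(1/\delta)$-Lipschitz.

Consider $N+1$ cubic grids of side $h$, where grid $l$ is shifted by $lh/(N+1)$ in every coordinate. The number of cells that meet $Q$ is at most exponential in a polynomial. By Hoeffding's inequality and a union bound, one fixed sample of polynomial size estimates $\bar\cJ$ and its partial derivatives at all their centers, to any prescribed inverse polynomial accuracy. Let $f$ be one coordinate of $\bar\cJ$. A circuit of polynomial size can thus map the index of a cell to the coefficients of an affine approximation of $f$ on that cell. By Taylor's formula, we can make its error at most $e_0=N^2h^2/\delta$ and the error of its gradient at most $Nh/\delta$.

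Let $d_l(\x)$ be the distance from $\x$ to the walls of grid $l$, and let $\omega=h/(2N+2)$. Each coordinate of $\x$ is closer than $\omega$ to the walls of at most one grid. Hence some $l$ has $d_l(\x)\ge\omega$.

Each axis has polynomially many walls in $Q$. ReLU networks of polynomial size therefore compute $d_l$, and also the binary digits of the cell index wherever $d_l\ge\omega/4$. Elsewhere, we let the digits take values in $[0,1]$. The circuit is simulated using the gates $1-a$ and $(a+b-1)_+$. For a digit $a$ and a number $|t|\le W$, the product $at$ equals $\max\{-Wa,\min\{t,Wa\}\}$. We obtain a network $f_l$ that is polynomially bounded on $Q$ and equals the affine approximation wherever $d_l\ge\omega/4$.

Let $\vartheta$ be zero on $[\omega,\infty)$, equal to $3e_0$ at $\omega/2$, equal to $3e_0+\max_l\sup_Q|f_l-f|$ on $[0,\omega/4]$, and linear on the two remaining intervals. Put
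\[
\tilde f=\min_l\big(f_l+\vartheta(d_l)\big).
\]
A term with $d_l\ge\omega$ is at most $f+e_0$. A term with $d_l\le\omega/2$ is at least $f+2e_0$, so it is never the minimum. Hence $|\tilde f-f|\le e_0$ on $Q$, and almost everywhere
\[
\|\nabla\tilde f-\nabla f\|\le Nh/\delta+6e_0/\omega=O(N^3h/\delta).
\]
Doing this for every coordinate gives a network $\tilde\cJ$. For sufficiently small $h$, its Lipschitz constant on $Q$ is at most $1+m$.

Let $\cH$ clip its input coordinatewise to $Q$ and then apply $(1-2m)\tilde\cJ$. Then $L[\cH]\le1-m$ on $\R^N$. On $Q$, its distance from $\cJ$ is at most $(\delta+e_0)\sqrt N+2m\sup_Q\|\tilde\cJ\|$. This is at most $N^{-C}$ for suitable $m$, $\delta$, and $h$.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}
\begin{proof}
Write $\bu=\x^*-\x$, $t=\|\bu_Z\|$, and $\eta=2N^{-11}$. Let $\bq=\bu_Z/\max\{1,t\}$. By \eqref{fixed}, \eqref{key}, and $L[\cH]\le1$,
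\[
\|\bu+\lambda\A^T(\A\bu-\bn)\|=\|\cH(\x^*)-\x\|\le\|\bu-\bq\|+\eta .
\]
We square this and use $\|\bu-\bq\|^2\le\|\bu\|^2-\min\{t,t^2\}$, which gives
\begin{equation}\label{basic}
\min\{t,t^2\}+2\lambda\|\A\bu\|^2\le2\lambda\langle\A\bu,\bn\rangle+2\eta\|\bu\|+\eta^2 .
\end{equation}
The definitions of $\boldsymbol\Pi$ and $\mu$ give
\begin{align}
\langle\A\bu,\bn\rangle&\le\|\A\bu\|\,\|\boldsymbol\Pi\bn\|+t\|\bn\|,\nonumber\\
\|\bu\|&\le(\|\A\bu\|+2t)/\mu.\label{split}
\end{align}
Put $\delta=\eta/(\lambda\mu)\le2N^{-3}$ and $\omega=2\lambda N$. Since $\|\bn\|+2\delta\le N$, the right side of \eqref{basic} is at most
\[
\lambda\|\A\bu\|^2+\lambda(\|\boldsymbol\Pi\bn\|+\delta)^2+\omega t+\eta^2 .
\]
Because $\omega\le1/2$, we also have $\min\{t,t^2\}\ge2\omega t-\omega^2$. Therefore
\[
\|\A\bu\|^2+2Nt\le(\|\boldsymbol\Pi\bn\|+\delta)^2+5N^{-5}\le E^2,
\]
where $E=\|\boldsymbol\Pi\bn\|+N^{-2}\le N$. Thus $\|\A\bu\|\le E$ and $2t\le E$, and \eqref{split} completes the proof.
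\end{proof}

\subsection{Proof of Proposition \ref{lower}}
\begin{proof}
Call $\x$ \emph{denoised} if \eqref{nogain} fails. Let $P$ be the probability that $\bw_v$ is denoised, for a uniform root key and a uniform leaf $v$. By Lemma \ref{pseudo}(c), the probability under $\cX$ differs from $P$ negligibly. We may assume $P>0$.

\emph{Denoising requires curvature.} Let $\x$ be denoised. The triangle inequality and $L[\nabla\psi]\le2$ give $\|\nabla\psi(\A\x)\|\le4\sqrt N$. Since $\A\bg$ has mean zero, $\|\A\bg-\nabla\psi(\A\x)\|_{L^2}\ge\|\A\|_F$. Hence
\[
\|\nabla\psi(\A\x+\A\bg)-\nabla\psi(\A\x)\|_{L^2}\ge4\sqrt k .
\]
A normalized sum of $r$ independent signs has quadratic Wasserstein distance $O(r^{-1/2})$ from a standard Gaussian \cite{rio}. We can therefore couple $\bg$ with an ideal texture so that $\E\|\bg-\z'\|^2\le k+O(1/N)$. It follows that
\begin{equation}\label{curved}
\|\nabla\psi(\A\x+\A\z')-\nabla\psi(\A\x)\|_{L^2}\ge\sqrt k .
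\end{equation}
Every texture has norm at most $N^{3/2}$, so both gradients in \eqref{curved} have norm at most $N^2$.

\emph{Truncation of the slope.} Let $R$ be a polynomial such that $R-1$ bounds the norm of every point of the walk, with any texture added. Since $P>0$, the gradient $\nabla\psi$ is polynomially bounded on the ball of radius $R$. Put $\tau=N^{-3}$ and
\begin{align*}
\varrho(\y)&=\max_{\|\bp\|\le N^2}\ \langle\bp,\y\rangle-\tfrac\tau2\|\bp\|^2,\\
\Psi(\y)&=\min_{\|\bu\|\le R}\ \psi(\bu)+\varrho(\y-\bu).
\end{align*}
The function $\Psi$ is convex and $N^2$-Lipschitz. Its gradient is $(1/\tau)$-Lipschitz and equals $\nabla\varrho(\y-\bu^*)$ for any minimizer $\bu^*$.

This gradient is tractable. The projected gradient method, with approximate values of $\nabla\psi$, finds a point $\bu$ with any inverse polynomial optimality gap in polynomially many steps. By the smoothness of $\varrho$ and the optimality of $\bu^*$, this gap is at least $\frac\tau2\|\nabla\varrho(\y-\bu)-\nabla\Psi(\y)\|^2$.

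Suppose that $\|\y\|\le R-1$ and $\|\nabla\psi(\y)\|\le N^2$, and let $\bu$ solve $\bu+\tau\nabla\psi(\bu)=\y$. Monotonicity gives $\|\nabla\psi(\bu)\|\le\|\nabla\psi(\y)\|$. Thus $\|\y-\bu\|\le1/N$ and $\nabla\varrho(\y-\bu)=\nabla\psi(\bu)$, so $\bu$ is a minimizer. Consequently, $\|\nabla\Psi(\y)-\nabla\psi(\y)\|\le2/N$. With the notation
\[
\Delta(\x,\z)=\|\nabla\Psi(\A\x+\A\z)-\nabla\Psi(\A\x)\|^2,
\]
inequality \eqref{curved} now gives $\E_{\z'}\Delta(\x,\z')\ge1$ at every denoised point $\x$ of the walk.

\emph{Summation along the walk.} The position that follows $\bw_v$ is $\bw_v+\z_v+\bS\y_v$. We apply the lower bound for smooth convex functions to the step $\z_v$, and convexity to the step $\bS\y_v$. This gives
\begin{align*}
\Psi\big(\A(&\bw_v+\z_v+\bS\y_v)\big)-\Psi(\A\bw_v)\\
&\ge\tfrac\tau2\Delta(\bw_v,\z_v)+\langle\nabla\Psi(\A\bw_v),\A\z_v\rangle\\
&\quad+\langle\nabla\Psi(\A\bw_v+\A\z_v),\A\bS\y_v\rangle .
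\end{align*}
The three terms on the right are tractable and polynomially bounded, since a rounded copy of $\A$ can be built into the circuits. We take expectations over the root key.

By Lemma \ref{pseudo}(b), the third term has negligible expectation. The first two terms vanish at internal nodes. At a leaf, Lemma \ref{pseudo}(a) lets us replace $\z_v$ by $\z'$ with negligible error. The second term then has mean zero, and the first has mean at least $\frac\tau2\Pr[\bw_v\text{ is denoised}]$.

We now sum over all nodes. There are polynomially many, so the negligible errors add up to at most one. The walk has $\kappa^{8T}$ leaves. It starts at $\mathbf 0$ and ends at $\bS\bo_0(\br)$. The norm of this end point is always polynomial, and it is at most $N^{12}\kappa^{7T}$ for a good key. Therefore
\[
\tfrac\tau2\,\kappa^{8T}P\le N^2\,\E\|\bS\bo_0(\br)\|+1\le2N^{14}\kappa^{7T}.
\]
Thus $P\le4N^{17}\kappa^{-T}\le4N^{-\gamma-3}$, which proves the proposition.
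\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
(i) The properties of $\cH$ follow from Proposition \ref{denoiser} and Lemma \ref{network}. We have $\E\|\boldsymbol\Pi\bn\|^2=k$, so Proposition \ref{upper} bounds the contribution of the event $\|\bn\|\le N-1$ to the error by $2(\sqrt k+N^{-2})/\mu$. The complementary event has exponentially small probability. Its contribution is negligible, because $\x^*$ has the polynomial Lipschitz constant $\lambda/m$.

(ii) Let $\psi$ be the function in \eqref{envelope}, whose gradient is tractable. We may assume $\|\A\|_F\ge5\sqrt k$. Write $\bn=\A\bg+\bn'$, where $\bg\sim\mathcal N(\mathbf 0,\mathbf I_N)$ and $\bn'\sim\mathcal N(\mathbf 0,\mathbf I-\A\A^T)$ are independent. For the convex function $\psi'(\y)=\psi(\y+\bn')-\langle\bn',\y\rangle$, we have
\[
\A\big(\x_\phi(\A\x+\bn)-\x\big)=\A\bg-\nabla\psi'(\A\x+\A\bg).
\]
Proposition \ref{lower} applies to $\psi'$ uniformly over $\|\bn'\|\le N$, because the worst $\bn'$ for each $N$ can be built into the circuits. Hence \eqref{nogain} fails for $\psi'$ with probability at most $2N^{-\gamma-2}$ over the pair $(\x,\bn')$.

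By Markov's inequality, the images for which it fails with conditional probability greater than $1/N$ have probability at most $2N^{-\gamma-1}\le N^{-\gamma}$. For every other image, since $\|\A\|\le1$,
\begin{align*}
\err(\x_\phi,\x)&\ge\sqrt{1-1/N}\,\big(\|\A\|_F-4\sqrt k\big)\\
&\ge\|\A\|_F-5\sqrt k .\qedhere
\end{align*}
\end{proof}

\end{document}
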